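# How Much Conditional Computation Can Save: The Exact Tradeoff for Deep Random Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the least amount of computation needed to evaluate a deep random network to a given accuracy, in the limit of large width. Computation is measured by the number of weights, or weight bits, that are read. The minimum is over all algorithms, including those that move back and forth between layers and use everything they have seen. It equals the value of a chain of one-dimensional Brownian stopping problems. It is attained by a single forward pass in which each neuron exits early according to its own local field. The result holds for every fixed depth, for general activations, and for weights of finite variance. The converse rests on a concentration theorem for networks whose weights are revealed adaptively. As applications, we show that a hard-tanh network of depth $L$ can skip $\Theta((L\log L)^{2/3})$ layers' worth of weights, against $O(1)$ without early exit. For sign networks, early exit reduces the bit cost from exponential to quadratic in the depth.

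## 1. Introduction

A neuron can often predict its output before it has finished summing its inputs. This observation underlies sequential tests for linear predictors [13] and many methods that cut accumulations short inside deep networks, term by term [1, 6, 11, 18] or digit by digit [16]. Koyuncu [8] modeled the mechanism by the conditional perceptron, proved a concentration theorem for magnitude pruning, and deduced an achievable tradeoff between computation and error. The sequel [9] treats deep networks under static pruning and under exits at intermediate layers, and lists multiple exits as future work. These results evaluate particular schemes. Regarding optimality, reading in order of weight magnitude is known to be best for the exact evaluation of one threshold function on uniform inputs [10, Proposition B.17]. A deep network offers many more options. For example, an algorithm may run a cheap pass, locate the uncertain neurons in late layers, and return to refine the early neurons that influence them.

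We find the exact optimal tradeoff for deep random networks and show that none of these options helps: a feedforward network of conditional neurons with several exits is optimal. We know of no earlier exact characterization of this kind for a deep network.

Section 2 defines the model and conditional networks. Section 3 states the concentration theorem behind the converse. Section 4 gives the optimal tradeoff and evaluates it in three cases. All proofs are in the appendices.

## 2. Conditional Networks

Consider a network of width $n$ and depth $L$,
$$\mathbf h^0=\mathbf x,\qquad \mathbf z^\ell=\mathbf W^\ell\mathbf h^{\ell-1},\qquad \mathbf h^\ell=\phi_\ell(\mathbf z^\ell),\qquad \ell=1,\dots,L,$$
where $\mathbf W^\ell$ has entries $W^\ell_{ij}/\sqrt n$. Each $\phi_\ell$ is Borel, continuous almost everywhere, of at most linear growth, and not almost everywhere zero. The input is deterministic. As $n\to\infty$, the empirical law of its entries converges in the quadratic Wasserstein distance $\mathcal W_2$ to the law of a variable $H_0$. With $G\sim N(0,1)$, the limiting variances of the local fields are
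$$v_1\triangleq\mathrm EH_0^2>0,\qquad v_{\ell+1}\triangleq\mathrm E\phi_\ell(\sqrt{v_\ell}\,G)^2 .$$

Each weight is stored as a sequence of symbols. The *records* $(W,\xi_0,\xi_1,\dots)$ of the $Ln^2$ weights are independent and identically distributed, with $\mathrm EW^2=1$ and $\mathrm E[W\mid\xi_0]=0$. The symbol $\xi_0$ is free. The others are read in order, at unit cost each. Write $\widehat W_k\triangleq\mathrm E[W\mid\xi_0,\dots,\xi_k]$. Two storage formats are of particular interest.

- In the *pruning format*, $W$ is symmetric, $\xi_0=|W|$ and $\xi_1=W$. Magnitudes are known in advance, and using a weight costs one read.
- In the *bit format*, $W$ is uniform on $[-\sqrt3,\sqrt3]$, $\xi_0$ is empty, and $\xi_1,\xi_2,\dots$ are the binary digits of the position of $W$ in this interval.

In general the symbols need not determine $W$, so the stored weights may also be noisy estimates of those of a teacher.

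An *algorithm* knows $\mathbf x$ and all free symbols, and may be randomized. It repeatedly selects any weight and reads its next symbol. It then outputs a vector $\mathbf y\in\mathbb R^n$. All other computation is free. Its cost and distortion are
$$\mu\triangleq\frac{\text{number of reads}}{n^2},\qquad d\triangleq\frac{\|\mathbf y-\mathbf h^L\|^2}{n}.$$

Conditional networks form a small subclass of these algorithms. A *schedule* is a nondecreasing family of possibly randomized stopping times $T(a)$, $a\ge0$, of the symbols of one record, with $T(0)=0$. An example in the pruning format is $T(a)=\mathbf 1\{aW^2>1\}$.

A conditional neuron receives estimates $\hat h_j$ from the preceding layer, or $\hat h_j=x_j$ in the first layer. It has levels $0=\lambda_0<\dots<\lambda_{\bar k}$. At stage $k$, it reads its $j$th weight up to symbol $T(\lambda_k\hat h_j^2)$ and forms the local field
$$\hat z^{(k)}\triangleq\frac1{\sqrt n}\sum_{j=1}^n\widehat W_{j,\,T(\lambda_k\hat h_j^2)}\,\hat h_j. \tag{1}$$
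It exits with probability $p_k(\hat z^{(k)})$, where $p_{\bar k}=1$, and outputs a function of $k$ and $\hat z^{(k)}$. A *conditional network* evaluates such neurons in one forward pass. The neurons of a layer share their parameters, which do not depend on $n$.

## 3. A Concentration Theorem for Adaptive Inference

We first describe what an arbitrary algorithm can know about the network when it stops. Let $\mathcal F$ be its final information, and define
$$m_i^\ell\triangleq\mathrm E[h_i^\ell\mid\mathcal F],\qquad S_i^\ell\triangleq\frac1n\sum_{j=1}^n\Big(\mathrm E[W^\ell_{ij}h_j^{\ell-1}\mid\mathcal F]\Big)^2 .$$
Thus $m_i^\ell$ is the best estimate of an activation, and $S_i^\ell$ is the energy that has been uncovered in its local field.

Let $B$ be a standard Brownian motion. An *exit time* for layer $\ell$ is a stopping time $\tau\le v_\ell$ of some filtration in which $B$ is a Brownian motion. In particular, it may be randomized. Put
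$$\Phi_\ell(z,s)\triangleq\mathrm E\phi_\ell\big(z+\sqrt{v_\ell-s}\,G\big),\qquad H_\ell\triangleq\phi_\ell(B_{v_\ell}),\qquad M_\ell\triangleq\Phi_\ell(B_\tau,\tau). \tag{2}$$
Then $M_\ell$ is the conditional mean of $H_\ell$ at time $\tau$. Let $\mathcal K_\ell$ be the set of laws of $(\sqrt\tau,M_\ell)$ over all exit times.

**Theorem 1** *For every sequence of algorithms making $O(n^2)$ reads, and for every layer $\ell$,*
$$\inf_{\nu\in\mathcal K_\ell}\mathcal W_2\Big(\frac1n\sum_{i=1}^n\delta_{(\sqrt{S_i^\ell},\,m_i^\ell)},\ \nu\Big)\to0\quad\text{in probability.}$$

Whatever the algorithm does, the neurons of each layer thus look like a population of stopped Brownian motions. The usual layer-by-layer central limit argument [9, 14] does not show this. The weights read in one layer may depend on the values seen in all other layers, so $\mathbf m^{\ell-1}$ need not be independent of $\mathbf W^\ell$.

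We instead compare two samples from the posterior of the weights. The troublesome correlations are sums over pairs of disjoint paths, with one path in each sample. On disjoint sets of weights, two posterior samples can be merged into one. The merged sample has the original independent entries, so the algorithm drops out of the estimate.

## 4. Optimal Performance of Conditional Networks

### 4.1. The Optimal Tradeoff

The storage format enters only through the function
$$g(a)\triangleq\sup_T\mathrm E\big[a\widehat W_T^2-T\big],\qquad a\ge0,$$
where $T$ ranges over the integrable stopping times of one symbol sequence. This function is $1$-Lipschitz, and $0\le g(a)\le a$. For a square-integrable variable $M$, define
$$c_M(s)\triangleq\sup_{\lambda\ge0}\big\{\lambda s-\mathrm Eg(\lambda M^2)\big\}\in[0,\infty]. \tag{3}$$
The function $c_M$ depends only on the law of $M$. It is the cost per weight of uncovering energy $s$ when the incoming estimates have that law. For Gaussian weights in the pruning format and $|M|=1$, the solution of $c_M(s)=1-q$ is the concentration constant of [8] at pruning rate $q$.

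A *plan* $\boldsymbol\tau=(\tau_1,\dots,\tau_L)$ consists of one exit time per layer, each for its own Brownian motion. With $M_0\triangleq H_0$ and $M_\ell$ as in (2), let
$$C(\boldsymbol\tau)\triangleq\sum_{\ell=1}^L\mathrm E\,c_{M_{\ell-1}}(\tau_\ell),\qquad D(\boldsymbol\tau)\triangleq\mathrm E(H_L-M_L)^2,$$
$$C^*(D)\triangleq\inf\{C(\boldsymbol\tau):D(\boldsymbol\tau)\le D\}. \tag{4}$$
The following is our main result.

**Theorem 2** *Fix the depth, the activations, the storage format, and $D\ge0$. Let $n\to\infty$.*

*(i) If $C<C^*(D)$, then every sequence of algorithms satisfies $\mathrm P(\mu\le C,\ d\le D)\to0$.*

*(ii) If $C>C^*(D)$, then for every $\epsilon>0$ there is a conditional network with $\mathrm P(\mu\le C,\ d\le D+\epsilon)\to1$.*

Hence, nothing is gained by revisiting a layer, by looking ahead, or by letting the neurons of a layer communicate. In the pruning format, the optimal neuron of Appendix B reads its weights in decreasing order of $|W_{ij}\hat h_j|$, up to rounding.

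The theorem concerns independent weights and the whole output layer, and it does not charge for locating the weights to be read. It also assumes that weights are stored separately. Precomputed quantities that mix several weights lie outside the model and can help. For instance, with $\pm1$ activations and a stored row sum, only the weights on negative inputs are needed.

### 4.2. Analyzing the Gain from Early Exit

Let $C^0(D)$ be the infimum in (4) over plans with constant exit times. It describes networks without early exit, which may still adapt their reads to the sizes of the incoming activations. It also bounds from below the cost of using one magnitude threshold or one bit width per layer. Indeed, these schemes make $S_i^\ell$ asymptotically constant in $i$, so the proof of Theorem 2(i) yields a constant plan.

Below, logarithms are to base $2$, and the width tends to infinity first. In the pruning format, a full evaluation costs $L$.

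**Theorem 3** *Consider Gaussian weights in the pruning format. Let every layer use $\phi(z)=\beta\max\{-1,\min\{1,z\}\}$, where $\beta>1$ is chosen so that $\mathrm E\phi(G)^2=1$, and let $H_0=\phi(G)$. For fixed $D\in(0,1)$, as $L\to\infty$,*
$$L-C^*(D)=\Theta\big((L\log L)^{2/3}\big),\qquad L-C^0(D)=O(1).$$

This network amplifies errors exponentially with depth, so pruning is essentially confined to the last few layers. A neuron that exits well inside a saturated region makes an exponentially small error, which allows savings far from the output.

**Theorem 4** *Consider the bit format with $|H_0|=1$.*

*(i) If every layer uses $\phi(z)=\sqrt2\max\{z,0\}$, then for fixed $L$ and $D\to0$,*
$$C^*(D)\sim\frac{L+1}8\log\frac1D,\qquad C^0(D)\sim\frac{L+1}4\log\frac1D .$$

*(ii) If every layer uses the sign function, then uniformly over $L\ge1$ and all positive $D$ below an absolute constant,*
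$$C^*(D)=\frac{L^2}4+\frac L2\log\log\frac1D+O(L),\qquad C^0(D)=\Theta\Big(2^L\log\frac1D\Big).$$

For ReLU networks at high accuracy, early exit therefore saves a factor of two, and no algorithm saves more. For sign networks, it gives an exponential improvement in the dependence on both depth and accuracy.

## Appendix A. Proof of Theorem 1

### A.1. Auxiliary results on partially revealed networks

Call a network *regular* if $W$ and the input entries are bounded by a constant, and each $\phi_\ell$ is bounded and smooth with all derivatives bounded. For regular networks we require $\mathrm EW=0$ and $\mathrm EW^2=1$, but not $\mathrm E[W\mid\xi_0]=0$. This subsection concerns regular networks only.

We reveal the network in $N=O(n^2)$ steps.

1. The first $Ln^2$ steps reveal the free symbols.
2. The reads of the algorithm follow, padded with idle steps up to a deterministic time $t_*$.
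3. The last $Ln^2$ steps reveal the weights themselves.

Let $\mathcal F_t$ be the information after step $t$, with the random seed included in $\mathcal F_0$. Thus $\mathcal F_{t_*}=\mathcal F$. Each step observes a function of a single record, chosen on the basis of the past. By induction, *the records are independent given $\mathcal F_t$, and a step changes the conditional law of the chosen record only*.

We write $X\prec n^a$ if, for all $\epsilon,p>0$, we have $\mathrm P(|X|>n^{a+\epsilon})\le n^{-p}$ for large $n$, uniformly in all indices. Every variable below is bounded by a fixed power of $n$. Such estimates therefore pass to products, to maxima over polynomially many indices, and to expectations. By Markov's inequality, they also pass to conditional expectations.

We use the standard bound $\|\mathbf W^\ell\|_{\rm op}\prec1$ for matrices with independent, centered, bounded entries [17, Section 4.4]. Let $\partial_e$ denote differentiation in the unnormalized weight $W_e$, and let $\Delta X(t)\triangleq X(t)-X(t-1)$. Throughout, $\mathbf Y$ is any of the vectors $\mathbf z^\ell,\mathbf h^\ell$, and $\mathbf Y(t)\triangleq\mathrm E[\mathbf Y\mid\mathcal F_t]$.

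**Lemma 5** *Uniformly as $W_e$ varies in a bounded interval, $\|\partial_e\mathbf Y\|\prec n^{-1/2}$ and $\|\partial_e^2\mathbf Y\|\prec n^{-1}$. Moreover, $\|\Delta\mathbf Y(t)\|\prec n^{-1/2}$. At steps that concern a layer before $\ell$, we have $|\Delta z_i^\ell(t)|\prec n^{-1}$.*

**Proof** In the layer of $e$, the vector $\partial_e\mathbf z$ has a single entry of size $O(n^{-1/2})$, and $\partial_e^2\mathbf z=0$. The derivative bounds propagate by the operator norm bound and the entrywise identities
$$\partial_e\mathbf h=\phi'\,\partial_e\mathbf z,\qquad \partial_e^2\mathbf h=\phi''\,(\partial_e\mathbf z)^2+\phi'\,\partial_e^2\mathbf z.$$

Let $\mathbf Y^{(e)}$ be $\mathbf Y$ computed with $W_e=0$, and let $R=\max_e\|\mathbf Y-\mathbf Y^{(e)}\|\prec n^{-1/2}$. A step that concerns $e$ does not change the conditional mean of $\mathbf Y^{(e)}$. Hence
$$\|\Delta\mathbf Y(t)\|\le\mathrm E[R\mid\mathcal F_t]+\mathrm E[R\mid\mathcal F_{t-1}]\prec n^{-1/2}.$$

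If $e$ precedes layer $\ell$, then $z_i^\ell-z_i^{\ell,(e)}$ is the product of row $i$ of $\mathbf W^\ell$ with an independent vector of norm $\prec n^{-1/2}$. It is $\prec n^{-1}$ by Hoeffding's inequality, and the same argument gives the last claim. ■

The next lemma is the key estimate. It is related to freeness over the diagonal [2], but allows adaptively revealed entries. Its proof uses the standard interpolation formula for covariances (cf. [4]) and decoupling by a random partition [17, Section 6.1]. The merging of two samples is in the spirit of the hybrid argument of [12].

Write $\operatorname{off}\mathbf X\triangleq\mathbf X-\operatorname{diag}\mathbf X$. For a fixed $\ell$, let $\mathbf A(t)\triangleq\mathrm E[\mathbf W^\ell\mid\mathcal F_t]$ and
$$P_i(t)\triangleq\sum_{j\ne k}A_{ij}(t)A_{ik}(t)\operatorname{Cov}\big(h_j^{\ell-1},h_k^{\ell-1}\mid\mathcal F_t\big).$$

**Lemma 6** *Uniformly in $t$,*
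$$\|\operatorname{Cov}(\mathbf Y\mid\mathcal F_t)\|_{\rm op}\prec n^{1/2},\qquad \sum_{i=1}^n\mathrm E|P_i(t)|\le n^{1/2+o(1)}.$$

**Proof** Given $\mathcal F_t$, form a second weight array $\widetilde W$ as follows. Independently for each $e$, keep $W_e$ with probability $u$, and otherwise resample it from its conditional law. The matrix $\mathrm E[\mathbf Y(W)\mathbf Y(\widetilde W)^\top\mid\mathcal F_t]$ changes by $\operatorname{Cov}(\mathbf Y\mid\mathcal F_t)$ as $u$ goes from $0$ to $1$. It is affine in each of the individual keeping probabilities, so its derivative in $u$ is
$$\sum_e\mathrm E\Big[\operatorname{Cov}_w\big(\mathbf Y(w,W_{-e}),\mathbf Y(w,\widetilde W_{-e})\big)\Bigm|\mathcal F_t\Big].$$
Here $w$ has the conditional law of $W_e$, whose variance we call $\sigma_e^2$.

By Taylor's formula and Lemma 5, the inner covariance equals $\sigma_e^2\,\partial_e\mathbf Y(W)\,\partial_e\mathbf Y(\widetilde W)^\top$ up to an error of nuclear norm $\prec n^{-3/2}$. Therefore
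$$\operatorname{Cov}(\mathbf Y\mid\mathcal F_t)=\int_0^1\mathrm E\Big[\sum_e\sigma_e^2\,\partial_e\mathbf Y(W)\,\partial_e\mathbf Y(\widetilde W)^\top\Bigm|\mathcal F_t\Big]\mathrm du+\mathbf R,\qquad\|\mathbf R\|_*\prec n^{1/2}. \tag{5}$$

Let $\boldsymbol\Gamma^r$ be the sum over $e$ in (5) for $\mathbf Y=\mathbf h^r$. The chain rule gives $\boldsymbol\Gamma^0=0$ and
$$\boldsymbol\Gamma^r=\mathbf J^r\big(\mathbf W^r\boldsymbol\Gamma^{r-1}\widetilde{\mathbf W}^{r\top}+\boldsymbol\Lambda^r\big)\widetilde{\mathbf J}^r. \tag{6}$$
The diagonal matrices $\mathbf J^r,\widetilde{\mathbf J}^r$ contain the values of $\phi_r'$ in the two networks. The diagonal matrix $\boldsymbol\Lambda^r$ has the bounded entries $n^{-1}\sum_j\sigma_{ij}^2h_j^{r-1}\tilde h_j^{r-1}$. The bracket in (6) is the corresponding sum for $\mathbf z^r$. All these matrices have operator norm $\prec1$, which proves the first claim.

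For the second claim, note that $P_i$ is the $i$th diagonal entry of $\mathbf A\operatorname{off}(\operatorname{Cov}(\mathbf h^{\ell-1}\mid\mathcal F_t))\mathbf A^\top$. The remainder in (5) contributes at most $2\|\mathbf A\|_{\rm op}^2\|\mathbf R\|_*\prec n^{1/2}$ to $\sum_i|P_i|$. For $j\neq k$, the weights $W^\ell_{ij}$ and $\widetilde W^\ell_{ik}$ are conditionally independent of each other and of the earlier layers. By Jensen's inequality, it thus suffices to prove, uniformly in $u$, that
$$\mathrm E\sum_i\Big|\big(\mathbf W^\ell\operatorname{off}(\boldsymbol\Gamma^{\ell-1})\widetilde{\mathbf W}^{\ell\top}\big)_{ii}\Big|\le n^{1/2+o(1)}. \tag{7}$$

Let $\mathcal T_r(\mathbf X)=\mathbf J^r\operatorname{off}(\mathbf W^r\mathbf X\widetilde{\mathbf W}^{r\top})\widetilde{\mathbf J}^r$. By (6), we have $\operatorname{off}\boldsymbol\Gamma^r=\mathcal T_r(\operatorname{off}\boldsymbol\Gamma^{r-1}+\operatorname{diag}\boldsymbol\Gamma^{r-1})$, and so
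$$\operatorname{off}\boldsymbol\Gamma^{\ell-1}=\sum_{p=1}^{\ell-2}\mathcal T_{\ell-1}\circ\dots\circ\mathcal T_{p+1}(\operatorname{diag}\boldsymbol\Gamma^p).$$
If $\Pi$ is diagonal with independent fair $0/1$ entries and $\Pi^c=\mathbf I-\Pi$, then $\operatorname{off}\mathbf X=4\,\mathrm E_\Pi[\Pi\mathbf X\Pi^c]$. Apply this identity independently in each layer. The matrix in (7) becomes a bounded linear combination of averages of matrices
$$\big(\mathbf W^\ell\Pi_{\ell-1}\mathbf J^{\ell-1}\mathbf W^{\ell-1}\cdots\Pi_{p+1}\mathbf J^{p+1}\mathbf W^{p+1}\big)\operatorname{diag}(\boldsymbol\Gamma^p)\big(\widetilde{\mathbf W}^\ell\Pi^c_{\ell-1}\widetilde{\mathbf J}^{\ell-1}\widetilde{\mathbf W}^{\ell-1}\cdots\Pi^c_{p+1}\widetilde{\mathbf J}^{p+1}\widetilde{\mathbf W}^{p+1}\big)^\top. \tag{8}$$

Fix the projections. Apart from the diagonal factors, the left product in (8) involves only the columns of layer $\ell$ selected by $\Pi_{\ell-1}$ and the rows of layers $r<\ell$ selected by $\Pi_r$. The right product involves only the complementary entries. Let $V$ be the array equal to $W$ on the first set of entries and to $\widetilde W$ elsewhere. We may replace all displayed weight matrices in (8) by the corresponding normalized matrices $\mathbf V^r$. Given $\mathcal F_t$, the array $V$ has the same product law as $W$. *Unconditionally, its entries are therefore independent copies of $W$.*

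The sum of the absolute diagonal entries of (8) equals the trace of (8) multiplied by a diagonal matrix of signs. We bound this trace by its supremum over all values of the diagonal factors other than the projections. At the price of a factor $\prec1$, their entries can be taken in $[-1,1]$.

For fixed diagonal factors, the trace is a Frobenius inner product $\langle\mathbf V^\ell\Pi_{\ell-1},\mathbf Q\rangle$. Here $\mathbf Q$ is independent of $\mathbf V^\ell\Pi_{\ell-1}$, and $\|\mathbf Q\|_{\rm op}\prec1$ simultaneously for all choices of the factors. Condition on the entries outside $\mathbf V^\ell\Pi_{\ell-1}$. By Hoeffding's inequality, the inner product is subgaussian with variance proxy $O(\|\mathbf Q\|_F^2/n)\prec1$.

There are $\exp(O(n\log n))$ choices of diagonal factors with entries in $n^{-2}\mathbb Z$, and rounding to this grid changes the trace by $\prec n^{-1}$. A union bound shows that the supremum is $\prec n^{1/2}$. This proves (7). ■

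We will also need a law of large numbers over the neurons of a layer.

**Lemma 7** *Let $\mathbf b(t)\in\mathbb R^n$ be adapted, with $\|\mathbf b(t)\|_\infty=O(1)$. Suppose that $\mathrm E\|\mathbf b(t)-\mathbf b(s)\|^2\le n(\gamma(t)-\gamma(s))$ for $s\le t$, where $\gamma$ is deterministic and $\gamma(N)-\gamma(0)=O(1)$. Then, for every $t$,*
$$\mathrm E\Big(\frac1n\sum_{s\le t}\mathbf b(s-1)^\top\Delta\mathbf Y(s)\Big)^2\le n^{-1/4+o(1)}.$$

**Proof** Divide time into $O(n^{1/4})$ blocks of length at most $\lceil n^{7/4}\rceil$. First replace $\mathbf b$ on each block by its value at the start of the block. The contributions of the blocks are orthogonal. By Lemma 6, each has second moment at most $n^{-2}\cdot n\cdot n^{1/2+o(1)}$, for a total of $n^{-1/4+o(1)}$.

The replacement error is a martingale. By Lemma 5 and the assumption on $\mathbf b$, its second moment is at most
$$n^{-2}\cdot n^{7/4}\cdot n\big(\gamma(N)-\gamma(0)\big)\cdot n^{-1+o(1)}\le n^{-1/4+o(1)}.\qquad\blacksquare$$

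### A.2. Auxiliary results on limits and approximation

The following is the usual large-width limit, in the form that we need.

**Lemma 8** *Let the empirical law of deterministic pairs $(a_j,b_j)_{j\le n}$ converge to $\pi$ in $\mathcal W_2$. Let $X_j$ be independent centered vectors of fixed dimension, with covariance $\Sigma(a_j,b_j)$ for a continuous function $\Sigma$ of at most quadratic growth. Suppose that $\|X_j\|\le(|a_j|+|b_j|)W_j^*$, where the $W_j^*$ share a square-integrable law. Then the empirical law of $n$ independent copies of $n^{-1/2}\sum_jX_j$ converges in probability, in $\mathcal W_2$, to $N(0,\int\Sigma\,\mathrm d\pi)$.*

**Proof** Convergence in $\mathcal W_2$ gives $\max_j(a_j^2+b_j^2)=o(n)$, so Lindeberg's condition holds. The normalized sum converges in law and in second moment, hence in $\mathcal W_2$. Couple each copy optimally with a Gaussian vector and apply the law of large numbers. ■

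We recall that $\mathcal W_2$ convergence is preserved by maps of linear growth that are continuous almost everywhere under the limit law.

**Lemma 9** *For every $\epsilon>0$, there is a regular network, denoted by the superscript $\circ$, with the same symbols and the same $v_\ell$, such that $W^\circ$ is a function of $W$ and*
$$\mathrm E(W-W^\circ)^2\le\epsilon,\qquad\mathrm E(H_\ell-H_\ell^\circ)^2\le\epsilon,$$
$$\limsup_{n\to\infty}\frac1n\sum_i\mathrm E\Big[(h_i^\ell-h_i^{\ell\circ})^2+(m_i^\ell-m_i^{\ell\circ})^2+\Big(\sqrt{S_i^\ell}-\sqrt{S_i^{\ell\circ}}\Big)^2\Big]\le\epsilon$$
*for all $\ell$. The last term is omitted for $\ell=0$.*

**Proof** Clip $W$, then center and normalize it. Clip the input and rescale it to preserve $v_1$. Approximate $\phi_\ell$ in $L^2(N(0,v_\ell))$ by a smooth compactly supported function, rescaled to preserve $v_{\ell+1}$.

By Lemma 8 and induction, the empirical law of $(z_i^\ell,z_i^{\ell\circ})$ converges to a centered Gaussian law with both variances equal to $v_\ell$. As the approximations improve, its correlation tends to one, and the mean square difference of the limiting activations tends to zero. This follows by induction from the $L^2$ continuity of the Ornstein–Uhlenbeck semigroup.

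Convergence in probability also gives convergence of the expectations. Indeed, $\mathrm E\|\mathbf z^\ell\|^2=\mathrm E\|\mathbf h^{\ell-1}\|^2$. Inductively, $\|\mathbf z^\ell\|^2/n\to v_\ell$ both in probability and in expectation, hence in $L^1$. Linear growth then makes $\|\mathbf h^\ell\|^2/n$ uniformly integrable.

This controls $\mathbf h^\ell-\mathbf h^{\ell\circ}$, and Jensen's inequality controls $\mathbf m^\ell-\mathbf m^{\ell\circ}$. Finally, the triangle and Jensen inequalities give
$$\mathrm E\Big(\sqrt{S_i^\ell}-\sqrt{S_i^{\ell\circ}}\Big)^2\le\frac1n\sum_j\mathrm E\big(W^\ell_{ij}h_j^{\ell-1}-W_{ij}^{\ell\circ}h_j^{\ell-1,\circ}\big)^2 .$$
The right side is small because the weights of layer $\ell$ are independent of the preceding activations. ■

The next fact is a form of the compactness of randomized stopping times [3].

**Lemma 10** *The laws of $(B,\tau)$, over exit times for layer $\ell$, form a weakly compact set. The set $\mathcal K_\ell$ is compact in $\mathcal W_2$.*

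**Proof** These laws are tight. They are characterized by two properties: $B$ is a Brownian motion, and for each $t$, the increments of $B$ after $t$ are independent of $(B_{\cdot\wedge t},\tau\wedge t)$. Indeed, under these properties, $\tau$ is an exit time for the right-continuous filtration generated by the latter pairs. Both properties pass to weak limits.

The map to the law of $(\sqrt\tau,M_\ell)$ is $\mathcal W_2$-continuous for regular activations. In general, it is a uniform limit of such maps, since $\mathrm E(M_\ell-M_\ell^\circ)^2\le\mathrm E(H_\ell-H_\ell^\circ)^2$. ■

### A.3. Proof of the theorem

By Lemma 9 and the last inequality, it suffices to treat regular networks. Fix $\ell$, and write $v=v_\ell$, $\Phi=\Phi_\ell$, $z_i=z_i^\ell$ and $h_j=h_j^{\ell-1}$. Conditional independence gives $z_i(t)=\sum_jU_{ij}(t)$, where the $U_{ij}(t)\triangleq A_{ij}(t)h_j(t)$ are martingales that start at zero. Define
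$$S_i(t)\triangleq\sum_jU_{ij}(t)^2,\qquad Q_i(t)\triangleq\sum_{s\le t}(\Delta z_i(s))^2 .$$
Then $S_i(t_*)=S_i^\ell$. The proof has three steps.

**Step-1:** We identify the uncovered energy with the quadratic variation. We claim that, for every $t$,
$$\frac1n\sum_i\mathrm E|Q_i(t)-S_i(t)|\to0. \tag{9}$$
We have $Q_i-S_i=O_i-2R_i$, where
$$O_i(t)\triangleq\sum_{s\le t}\sum_{j\ne k}\Delta U_{ij}(s)\Delta U_{ik}(s),\qquad R_i(t)\triangleq\sum_{s\le t}\sum_jU_{ij}(s-1)\Delta U_{ij}(s).$$

Orthogonality of martingale increments and conditional independence give
$$\mathrm E[O_i(N)-O_i(t)\mid\mathcal F_t]=\sum_{j\ne k}\operatorname{Cov}\big(U_{ij}(N),U_{ik}(N)\mid\mathcal F_t\big)=P_i(t). \tag{10}$$
A step in layer $\ell$ or later changes at most one $U_{ij}$, so it does not change $O_i$. At the other steps, Lemma 5 gives
$$|\Delta O_i|\le(\Delta z_i)^2+\sum_jA_{ij}^2(\Delta h_j)^2\prec n^{-2}.$$
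Expanding the square and applying (10) and Lemma 6, we obtain
$$\sum_i\mathrm EO_i(N)^2=\sum_{s\le N}\sum_i\mathrm E\big[2\Delta O_i(s)P_i(s)+(\Delta O_i(s))^2\big]\le n^{1/2+o(1)}.$$
Since $O_i(t)=\mathrm E[O_i(N)\mid\mathcal F_t]-P_i(t)$, it follows that $n^{-1}\sum_i\mathrm E|O_i(t)|\to0$.

The steps in layer $\ell$ contribute $\sum_s\sum_jA_{ij}(s-1)h_j(s-1)^2\Delta A_{ij}(s)$ to $R_i$. Only one entry changes at a time, so this martingale has second moment at most $O(1/n)\sum_j\mathrm EA_{ij}(N)^2=O(1/n)$.

The remaining contribution is $n^{-1}\sum_s\mathbf b(s-1)^\top\Delta\mathbf h(s)$, with $b_j=nA_{ij}^2h_j$. Each $b_j$ is a Lipschitz function of the bounded martingales $\sqrt nA_{ij}$ and $h_j$. Lemma 7 therefore applies, with $\gamma(t)$ a constant multiple of $n^{-1}\sum_j\mathrm E[nA_{ij}(t)^2+h_j(t)^2]$. This proves (9).

Finally, $S_i(N)=n^{-1}\sum_j(W_{ij}^\ell h_j)^2\to v$ in $L^1$. Hence (9) implies
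$$\frac1n\sum_i\mathrm E|Q_i(N)-v|\to0. \tag{11}$$

**Step-2:** We identify the conditional means. Let $f(z,s)$ have bounded derivatives up to order three, and put $\mathcal Lf=f_s+\frac12f_{zz}$. Since $\Delta Q_i=(\Delta z_i)^2$, Taylor's formula gives
$$\Delta f(z_i,Q_i)=f_z\,\Delta z_i+\mathcal Lf\,\Delta Q_i+O\big(|\Delta z_i|^3+|\Delta z_i|^4\big), \tag{12}$$
with the derivatives evaluated before the step. By Lemma 5, the remainders summed over all steps and averaged over $i$ are $\prec n^{-1/2}$.

Extend $\Phi$ to $s>v$ so that it stays bounded, with bounded derivatives up to order three. For $s\le v$ we have $\mathcal L\Phi=0$. The middle terms of (12) for $f=\Phi$ thus have total size $O((Q_i(N)-v)_+)$. Also,
$$h_i^\ell=\Phi(z_i(N),Q_i(N))+O(|Q_i(N)-v|).$$
Sum (12) from $t_*$ to $N$, condition on $\mathcal F_{t_*}$, and use (11). This yields
$$\frac1n\sum_i\mathrm E\big|m_i^\ell-\Phi(z_i(t_*),Q_i(t_*))\big|\to0. \tag{13}$$

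**Step-3:** Let $\nu_n$ be the empirical law of $(z_i(t_*),Q_i(t_*))$. We characterize its limits by superharmonic functions, as in the theory of stopping distributions [15]. For a bounded Lipschitz function $\psi$ on $\mathbb R^2$, define
$$\Psi(z,s)\triangleq\sup_\tau\mathrm E\psi(z+B_\tau,s+\tau),$$
where the supremum is over bounded stopping times of $B$. The function $\Psi$ is bounded and Lipschitz, and $\Psi\ge\psi$. Waiting for time $r$ and then stopping almost optimally shows that $\Psi(z,s)\ge\mathrm E\Psi(z+B_r,s+r)$.

A mollification $f$ of $\Psi$ satisfies the same inequality, so $\mathcal Lf\le0$. It can be chosen uniformly close to $\Psi$. Sum (12) up to $t_*$ and average over $i$. The martingale term vanishes by Lemma 7 with $b_i=f_z(z_i,Q_i)$. To check the hypothesis, note that $f_z$ is bounded and Lipschitz, so
$$|b_i(t)-b_i(s)|^2=O\big((z_i(t)-z_i(s))^2+Q_i(t)-Q_i(s)\big).$$
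We can thus take $\gamma(t)$ to be a multiple of $\mathrm E\|\mathbf z(t)\|^2/n$. We conclude that
$$\int\psi\,\mathrm d\nu_n\le\Psi(0,0)+o_{\mathrm P}(1). \tag{14}$$

Let $\mathcal S$ be the weak closure of the laws of $(B_\tau,\tau)$ over bounded randomized stopping times. This set is convex. By the Hahn–Banach theorem, it is the intersection of the half-spaces $\{\nu:\int\psi\,\mathrm d\nu\le\sup_{\nu'\in\mathcal S}\int\psi\,\mathrm d\nu'\}$, over bounded Lipschitz $\psi$. Countably many of them suffice, since the space of probability measures is separable and metrizable.

The random measures $\nu_n$ are tight, because $\mathrm E\int(z^2+s)\,\mathrm d\nu_n=O(1)$. By (14), every subsequential limit in distribution lies in $\mathcal S$ almost surely. By (11), it is supported on $s\le v$. The stopping times that approximate it may therefore be truncated at $v$. By Lemma 10, it is the law of $(B_\tau,\tau)$ for an exit time $\tau$.

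Apply the bounded continuous map $(z,s)\mapsto(\sqrt{s\wedge v},\Phi(z,s))$. The $\mathcal W_2$ distance from the image of $\nu_n$ to $\mathcal K_\ell$ tends to zero in probability. Together with (9), (11) and (13), this proves the theorem. ■

## Appendix B. Proof of Theorem 2

Steps 1 and 2 prove part (i), and the remaining steps prove part (ii). Both parts use the value process for a single weight,
$$g_a(k)\triangleq\operatorname*{ess\,sup}_{T\ge k}\mathrm E\big[a\widehat W_T^2-(T-k)\mid\xi_0,\dots,\xi_k\big].$$
The rewards $a\widehat W_k^2-k$ tend to $-\infty$, and their supremum is integrable by Doob's inequality. Under these two conditions, classical optimal stopping theory [5, Chapter 4] gives $g(a)=\mathrm Eg_a(0)$ and
$$g_a(k)=\max\big\{a\widehat W_k^2,\ \mathrm E[g_a(k+1)\mid\xi_0,\dots,\xi_k]-1\big\}. \tag{15}$$
It also shows that $T_a\triangleq\min\{k:g_a(k)=a\widehat W_k^2\}$ is finite and attains $g(a)$.

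**Step-1:** In part (i), we may halt the algorithm after $Cn^2$ reads. Fix a layer $\ell$ and $\bar\lambda<\infty$. Let $T_{ij}$ be the number of paid reads of $W_{ij}^\ell$. We claim that
$$\frac1n\sum_i\max_{0\le\lambda\le\bar\lambda}\Big\{\lambda S_i^\ell-\frac1n\sum_jg\big(\lambda(m_j^{\ell-1})^2\big)\Big\}\le\frac1{n^2}\sum_{i,j}T_{ij}+o_{\mathrm P}(1). \tag{16}$$

Suppose first that the network is regular. Fix numbers $\lambda_i\in[0,\bar\lambda]$ and uniformly bounded numbers $y_j\ge0$, and let $a_{ij}=\lambda_iy_j$. If $k$ paid symbols of weight $(i,j)$ have been read, assign to it the value $g_{a_{ij}}(k)-k$. Before its free symbol is revealed, assign to it $g(a_{ij})$.

By (15), the sum of these values is a supermartingale up to time $t_*$. Its increments are bounded. By Azuma's inequality, for each $\epsilon>0$,
$$\sum_{i,j}\big(a_{ij}\widehat W_{ij,T_{ij}}^2-T_{ij}\big)\le\sum_{i,j}g(a_{ij})+\epsilon n^2$$
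outside an event of probability $e^{-\Omega(n^2)}$.

There are only $e^{O(n)}$ choices of $(\lambda_i)$ and $(y_j)$ on a grid of mesh $\epsilon$. By Lipschitz continuity, the inequality holds with high probability for all choices at once, with error $O(\epsilon n^2)$. Take $y_j=(m_j^{\ell-1})^2$ and the maximizing $\lambda_i$. Since $S_i^\ell=n^{-1}\sum_j\widehat W_{ij,T_{ij}}^2y_j$, this gives (16).

The general case follows from Lemma 9, because $g$ is $1$-Lipschitz and $|g(a)-g^\circ(a)|\le2a\|W-W^\circ\|_{L^2}$.

**Step-2:** Write $\mathbf h=\mathbf h^L$ and $\mathbf m=\mathbf m^L$. For every $\mathcal F$-measurable unit vector $\mathbf u$, we have $\mathbf u^\top(\mathbf h-\mathbf m)=o_{\mathrm P}(\sqrt n)$. This follows from Lemma 6 for regular networks, and from Lemma 9 in general.

Taking $\mathbf u$ parallel to $\mathbf y-\mathbf m$ gives $\|\mathbf y-\mathbf h\|^2\ge\|\mathbf h-\mathbf m\|^2-o_{\mathrm P}(n)$. Taking $\mathbf u$ parallel to $\mathbf m$ then gives
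$$d\ge\mathrm EH_L^2-\frac{\|\mathbf m\|^2}n-o_{\mathrm P}(1). \tag{17}$$

Suppose that $\mathrm P(\mu\le C,d\le D)$ stays bounded away from zero along a subsequence. We can then choose one outcome for each such $n$ so that $\mu\le C$, $d\le D$, and the errors in Theorem 1, in (17), and in (16) for every integer $\bar\lambda$ tend to zero. By Lemma 10, along a further subsequence the empirical laws of all layers converge in $\mathcal W_2$ to those of a plan $\boldsymbol\tau$.

Pass to the limit in (16), sum over the layers, and let $\bar\lambda\to\infty$. Monotone convergence gives $C(\boldsymbol\tau)\le C$. By (17), $D(\boldsymbol\tau)=\mathrm EH_L^2-\mathrm EM_L^2\le D$. Thus $C^*(D)\le C$, which proves part (i).

**Step-3:** We construct the schedule, using the nesting of optimal stopping times familiar from index policies [7]. Since $\widehat W_k^2$ is a submartingale, $g_a(k)-a\widehat W_k^2$ is nondecreasing in $a$. Hence $T_a$ is nondecreasing in $a$. Also, $T_0=0$, and $\mathrm ET_a\le a$ because $g(a)\ge0$.

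Fix $\delta>0$. Give each weight an independent uniform variable $\zeta\in[0,1)$, and set $T(a)\triangleq T_{\delta\lfloor a/\delta+\zeta\rfloor}$. The functions
$$\eta(a)\triangleq\mathrm E\widehat W_{T(a)}^2,\qquad\kappa(a)\triangleq\mathrm ET(a)\le a$$
are continuous and nondecreasing, and they vanish at zero. Rounding changes $a$ by at most $\delta$, so
$$a\eta(a)-\kappa(a)\ge g(a)-2\delta. \tag{18}$$
Since $g(a)\ge a\,\mathrm E\widehat W_k^2-k$ for every $k$, it follows that $\eta(a)\to\eta_\infty\triangleq\sup_k\mathrm E\widehat W_k^2$ as $a\to\infty$.

For a given $M$, the function $s(\lambda)\triangleq\mathrm E[M^2\eta(\lambda M^2)]$ therefore takes every value in $[0,\bar s)$, where $\bar s\triangleq\eta_\infty\mathrm EM^2$. The definition of $g$ and (18) give, respectively,
$$c_M(s(\lambda))\le\mathrm E\kappa(\lambda M^2)\le c_M(s(\lambda))+2\delta. \tag{19}$$
Thus $c_M$ is finite on $[0,\bar s)$. It is convex and nondecreasing with $c_M(0)=0$, so it is continuous there. It is infinite above $\bar s$, since $g(a)\le a\eta_\infty$.

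**Step-4:** We compute the limit of one conditional layer. Fix levels $\lambda_k$, continuous exit probabilities $p_k$, and numbers $s_k<v_\ell$. Let the output at stage $k$ be $\Phi_\ell(\hat z^{(k)},s_k)$. Suppose that the empirical law of the incoming pairs $(h_j,\hat h_j)$ converges to $\pi$ in $\mathcal W_2$.

Given the preceding layers, the neurons are independent. For stopping times $T\le T'$, we have $\mathrm E\widehat W_T\widehat W_{T'}=\mathrm E\widehat W_TW=\mathrm E\widehat W_T^2$. Lemma 8 applies to the fields (1) and the true field $z$, with $W^*$ a multiple of $|W|+\sup_k|\widehat W_k|$. Their limit is centered Gaussian, with $\operatorname{var}z=v_\ell$ and
$$\operatorname{Cov}(\hat z^{(k)},\hat z^{(k')})=\int\hat h^2\,\eta(\lambda_{k\wedge k'}\hat h^2)\,\mathrm d\pi,\qquad\operatorname{Cov}(\hat z^{(k)},z)=\int h\hat h\,\eta(\lambda_k\hat h^2)\,\mathrm d\pi. \tag{20}$$

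The number of reads that a neuron needs through stage $k$, divided by $n$, converges in $L^1$ to $\int\kappa(\lambda_k\hat h^2)\,\mathrm d\pi$. Indeed, the terms with $|\hat h_j|\le K$ are independent and dominated by copies of one integrable variable. The other terms have a small total mean for large $K$, because $\kappa(a)\le a$.

It follows that the cost of the layer and the empirical law of its outgoing pairs converge in probability to deterministic limits. For fixed parameters, these limits depend continuously on $\pi$ in $\mathcal W_2$.

**Step-5:** Take a plan with $C(\boldsymbol\tau)<C$ and $D(\boldsymbol\tau)\le D$. Let $\pi_\ell$ be the law of $(H_\ell,M_\ell)$. We show that a conditional layer can map $\pi_{\ell-1}$ arbitrarily close to $\pi_\ell$, at a cost that exceeds $\mathrm Ec_M(\tau_\ell)$ by arbitrarily little. Here $M=M_{\ell-1}$.

Finite cost implies $\tau_\ell\le\bar s\le v_\ell$. If $\bar s=0$, the neurons exit at stage zero. Otherwise, truncate $\tau_\ell$ slightly below $\bar s$ and round it up to a fine grid $0=s_0<\dots<s_{\bar k}<\bar s$. Call the result $\tau$. Its cost exceeds the original cost by arbitrarily little, since $c_M$ is nondecreasing and continuous below $\bar s$. The law of $(H_\ell,M_\ell)$ changes arbitrarily little, since $\Phi_\ell(B_s,s)$ is a continuous square-integrable martingale.

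Define $p_k(z)=\mathrm P(\tau=s_k\mid\tau\ge s_k,\ B_{s_k}=z)$, with $p_{\bar k}=1$. By induction on $k$, stopping at $s_k$ with probability $p_k(B_{s_k})$ reproduces the law of $(B_\tau,\tau)$, and hence that of $(H_\ell,M_\ell)$. Approximate each $p_k$ in $L^1(N(0,s_k))$ by a continuous function with values in $[0,1]$. This changes the exit stage with arbitrarily small probability, so it has an arbitrarily small effect on the cost and on the output law.

Choose $\lambda_k$ with $s(\lambda_k)=s_k$ and $\lambda_0=0$. Since $\mathrm E[H_{\ell-1}\mid M_{\ell-1}]=M_{\ell-1}$, the covariances (20) at $\pi=\pi_{\ell-1}$ are those of $(B_{s_0},\dots,B_{s_{\bar k}},B_{v_\ell})$. By (19), reaching stage $k$ costs at most $c_M(s_k)+2\delta$. Taking $\delta$ small proves the assertion for one layer.

Finally, choose the parameters from the last layer to the first. By the continuity in Step-4, each layer tolerates some positive error in its incoming law. Use this tolerance as the required accuracy for the preceding layer. The first layer receives the limit $\pi_0$ exactly. The resulting network has limiting cost below $C$ and limiting distortion below $D+\epsilon$. ■

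## Appendix C. Proof of Theorem 3

In this appendix and the next, every $v_\ell$ equals one. For a plan of finite cost, write
$$r_\ell\triangleq1-\tau_\ell,\qquad V(z,r)\triangleq\operatorname{var}\phi(z+\sqrt r\,G),\qquad D_\ell\triangleq1-\mathrm EM_\ell^2=\mathrm EV(B_{\tau_\ell},r_\ell),$$
with $D_0=0$. If $a_k$ are the normalized Hermite coefficients of $\phi$, then the constant exit time $1-r$ has distortion
$$F(r)\triangleq\sum_{k\ge1}a_k^2\big(1-(1-r)^k\big).$$
Finite cost forces $\tau_\ell\le\mathrm EM_{\ell-1}^2$. Consequently,
$$r_\ell\ge D_{\ell-1},\qquad D_\ell\ge F(D_{\ell-1}). \tag{21}$$

In the pruning format, $g(a)=\mathrm E(aW^2-1)_+$. The Neyman–Pearson lemma gives $1-c_M(s)=u_M(\mathrm EM^2-s)$, where
$$u_M(\rho)\triangleq\max\{\mathrm P(A):\mathrm E[W^2M^2\mathbf 1_A]\le\rho\}.$$
Here $W$ is independent of $M$, and the event $A$ may be randomized.

Let $\omega\triangleq u_{\phi(G)}$, which is concave and nondecreasing. As $t\to0$, the event $|W\phi(G)|\le t$ has probability $\Theta(t\log(1/t))$ and energy $\Theta(t^3\log(1/t))$. Hence
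$$\omega(\rho)=\Theta\big(\rho^{1/3}\log^{2/3}(1/\rho)\big),\qquad\rho\to0. \tag{22}$$
The inequalities $H^2\le2M^2+2(H-M)^2$ and $M^2\le2H^2+2(H-M)^2$ show that
$$\omega\Big(\frac{r-3D_{\ell-1}}2\Big)\le1-c_{M_{\ell-1}}(1-r)\le\omega(2r), \tag{23}$$
where the first inequality requires $r\ge3D_{\ell-1}$.

We first bound the savings from above. Since $\phi$ is odd and nonlinear, the concave function $F$ satisfies $F(r)>r$ on $(0,1)$. With $\theta=F(D)/D>1$, (21) gives $D_{L-j}\le\theta^{-j}$ for every plan of distortion at most $D$.

For constant exit times, $r_\ell\le F(r_\ell)=D_\ell$. The total saving is then at most $\sum_j\omega(2\theta^{-j})=O(1)$.

For general exit times, note that $\phi(z+\sqrt rG)$ takes each of the values $\pm\beta$ with probability at least $\mathrm P(G\ge(1+|z|)/\sqrt r)$. Thus $V(z,r)\ge c\,e^{-(1+|z|)^2/r}$ for a constant $c>0$. In layer $\ell=L-j$, Markov's inequality gives $V(B_{\tau_\ell},r_\ell)\le\theta^{-j/2}$ outside an event of probability at most $\theta^{-j/2}$. For large $j$, this inequality implies $r_\ell=O((1+|B_{\tau_\ell}|)^2/j)$. Therefore $\mathrm Er_\ell=O(1/j)$. By (22), (23) and concavity, the total saving is
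$$O\Big(1+\sum_{j=2}^Lj^{-1/3}\log^{2/3}j\Big)=O\big((L\log L)^{2/3}\big).$$

For the matching plan, let $\gamma=1/(2\beta^2)$, define $\alpha$ by $e^{-1/(2\alpha)}=\gamma$, and fix a large $j_0$. In layer $\ell=L-j$ with $j\ge j_0$, stop at time $1-\alpha/j$ if $|B|\ge2$ at that time. In all other cases, stop at time $1-D_{\ell-1}$, which costs at most one.

After an early exit, the final field leaves the saturated region with probability at most $\gamma^j$. Since $\phi$ is $\beta$-Lipschitz,
$$D_\ell\le\beta^2D_{\ell-1}+4\beta^2\gamma^j.$$
Induction gives $D_{L-j}\le8\beta^2\gamma^j$ for $j\ge j_0$. For large $j_0$, this also ensures $D_{\ell-1}\le\alpha/(6j)$, so the plan is well defined. The last $j_0$ layers give $D_L\le8\beta^22^{-j_0}\le D$.

By (23), layer $L-j$ saves at least a constant multiple of $\omega(\alpha/(4j))$. Summing over $j_0\le j<L$ and using (22) completes the proof. ■

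## Appendix D. Proof of Theorem 4

In the bit format, the conditional variance after $k$ reads is $4^{-k}$. Hence $g(a)=a-\min_{k\ge0}(a4^{-k}+k)$. The minimum lies between $\frac12\log^+a$ and $\frac12\log^+a+2$. With $\rho=\mathrm EM^2-s>0$, it follows that
$$\Big|c_M(s)-\frac12\,\mathrm E\log^+\frac{M^2}\rho\Big|\le2. \tag{24}$$
For the lower bound, take $\lambda=1/\rho$ in (3). For the upper bound, use $\log^+(\lambda M^2)\le\log^+(M^2/\rho)+\lambda\rho$. The cost is infinite at $\rho=0$ unless $M=0$. In layer $\ell$, we have $\rho=r_\ell-D_{\ell-1}$.

**ReLU networks.** Let $q_\ell=\mathrm P(H_{\ell-1}\ne0)$, so that $q_1=1$ and $q_\ell=\frac12$ for $\ell>1$. Since $F(r)\ge r\operatorname{var}\phi(G)$, (21) gives $D_\ell=O(D)$ in every layer.

Let $p$ be the conditional probability of $B_1>0$ at time $\tau_\ell$. The covariance of $\phi(z+\sqrt rG)$ with $G$ is $\sqrt{2r}\,\mathrm P(z+\sqrt rG>0)$. Thus $V(B_{\tau_\ell},r_\ell)\ge2r_\ell p^2$. For fixed $\epsilon\in(0,\frac12)$, the Cauchy–Schwarz inequality gives
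$$\mathrm P(B_1>0,\ r_\ell>D^{1-\epsilon})=\mathrm E\big[p\,\mathbf 1\{r_\ell>D^{1-\epsilon}\}\big]=O(D^{\epsilon/2}).$$
Hence $r_\ell\le D^{1-\epsilon}$ with probability at least $\frac12-o(1)$. If $r_\ell$ is constant, this holds with probability one for small $D$. Moreover, $\mathrm P(M_{\ell-1}^2>D^\epsilon)\ge q_\ell-o(1)$, since $D_{\ell-1}\to0$.

Apply (24) and let $\epsilon\to0$. Layer $\ell$ costs at least $(q_\ell/4-o(1))\log(1/D)$, and at least twice as much for constant exit times. Since $\sum_\ell q_\ell=(L+1)/2$, both lower bounds follow.

For the upper bounds, let $\delta$ be a small constant multiple of $D$, and let $\Lambda=\ln(1/\delta)$. Stop at time $1-\Lambda^{-2}$ if $B\le-\Lambda^{-1/4}$ at that time. Otherwise, stop when $\rho=\delta$. An early exit contributes distortion $O(e^{-\Lambda^{3/2}/2})=o(\delta)$. Therefore $D_\ell\le2(D_{\ell-1}+\delta)+o(\delta)$, so all $D_\ell$ are $O(\delta)$ and $D_L\le D$.

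By (24), an early exit costs $O(\log\Lambda)$. The other case has probability $\frac12+o(1)$ and costs at most $\frac{q_\ell}2\log(1/\delta)+O(1)$. Here we used that, on the event $H_{\ell-1}=0$,
$$\log^+(M_{\ell-1}^2/\delta)\le(M_{\ell-1}-H_{\ell-1})^2/\delta,$$
and the right side has bounded mean. This proves the upper bound on $C^*$. Omitting the early exit proves the bound on $C^0$.

**Sign networks.** Here $F(r)=\frac2\pi\arccos(1-r)$, which lies between $\sqrt{r/2}$ and $\sqrt r$. Let $\Lambda_j=2^j\log(1/D)$ and $\ell=L-j$. By (21), $D_{\ell-1}\le2D_\ell^2$. For $D\le\frac14$, this gives $D_\ell\le2^{-\Lambda_j/2}$ and $D_{\ell-1}\le2^{-\Lambda_j}$.

Since $|M_{\ell-1}|\le1$, we have $\mathrm P(M_{\ell-1}^2<\frac12)\le2D_{\ell-1}$. By (24), the cost of layer $\ell$ is at least
$$\frac{1-2D_{\ell-1}}2\,\mathrm E\log^+\frac1{2r_\ell}-2. \tag{25}$$
For constant exit times, $r_\ell\le2D_\ell^2$, and (25) is $\Omega(\Lambda_j)$.

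In general, $V(z,r)\ge c\,e^{-z^2/r}$. By Markov's inequality, $B_{\tau_\ell}^2/r_\ell\ge c'\Lambda_j$ outside an event of probability at most $2^{-\Lambda_j/4}$, provided that $D$ is small. Here $c$ and $c'$ are positive absolute constants. Since $\mathrm E\log^+B_{\tau_\ell}^2\le1$, the bound (25) is at least $\frac12\log\Lambda_j-O(1)$. Summing over $0\le j<L$ gives both lower bounds.

For the upper bounds, let $\delta_j=8(D/8)^{2^j}$. Thus $\delta_0=D$ and $\delta_{j+1}=\delta_j^2/8$. Assume inductively that $D_{\ell-1}\le\delta_{j+1}$. Among the values $r=4^{-k}\ge2\delta_{j+1}$ with $k\ge1$, stop at the first time $1-r$ at which
$$B_{1-r}^2\ge4r\ln(1/\delta_j).$$
If there is no such time, stop with $r=2\delta_{j+1}$.

At an early exit, $V\le2\delta_j^2\le\delta_j/2$. The remaining case contributes at most $F(2\delta_{j+1})\le\delta_j/2$. Hence $D_\ell\le\delta_j$, which continues the induction.

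The Gaussian density bound gives $\mathrm P(r_\ell<4^{-k})=O(2^{-k}\sqrt{\Lambda_j})$. Since $\rho\ge r_\ell/2$ and $|M_{\ell-1}|\le1$, (24) bounds the cost of the layer by
$$O(1)+\sum_{k\ge1}\mathrm P(r_\ell<4^{-k})\le\frac12\log\Lambda_j+O(1).$$
Without early exits, the choice $r_\ell=2\delta_{j+1}$ costs $O(\Lambda_j)$. Summing over $j$ gives both upper bounds. ■
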